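\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\lp}{\lambda^+}
\newcommand{\defi}{\triangleq}

\begin{document}
\title{A Short Proof of the Deterministic Loss Bound for an Online Convex Mixture of Two Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the online algorithm that mixes two experts through a sigmoid weight trained by gradient descent. Donmez, Tunc and Kozat bounded its accumulated squared error, on individual sequences, in terms of the error of the best fixed convex mixture. We give a short proof of their theorem, with the same learning rate and the same constants. We read the algorithm as a constant-step recursion driven by a perturbed copy of its own error. One Taylor estimate and one completed square show that the perturbation costs at most its energy, and the theorem follows by summation. The proof relies on no result beyond Taylor's theorem. We also show that the order of the additive term cannot be reduced.
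\end{abstract}

\section{Introduction}
Combining several estimators of one signal is a standard task in both online learning \cite{cesabook,KiWa} and adaptive filtering \cite{convex,kozat}. A widely used rule for two estimators, studied in \cite{convex}, writes the mixing weight as the sigmoid of an auxiliary variable and trains that variable by gradient descent. Its mean-square analyses \cite{convex,kozat} need a statistical model of the data. Donmez, Tunc and Kozat \cite{early,source} removed the model and compared the rule with the best convex combination on each individual sequence; a journal version appeared as \cite{journal}. Their proof adapts the analysis of the exponentiated gradient algorithm by Kivinen and Warmuth \cite{KiWa}. However, the effective learning rate of the mixture varies with its weight. To cover all of its values, the proof in \cite{early,source} carries three undetermined parameters and fits them to the roots of a quadratic. Later work on reparameterized gradient descent \cite{ghai,barakat} covers far more general losses, but gives additive regret bounds that grow with the horizon, rather than the relative loss bound considered here.

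In this paper, we move the varying factor out of the learning rate and into the error signal. This separates the two parameters of the theorem, so that no fitting is left to do. The tools are classical. Our potential is, up to an additive constant, the Kullback-Leibler (KL) divergence used in \cite{KiWa,source}, written in the auxiliary variable. Bounding it through its second derivative is the argument behind Hoeffding's lemma \cite{hoeffding} and the usual analysis of mirror descent \cite{shalev}. Measuring a varying step size by its relative deviation from a nominal one is in the spirit of the small gain analysis of Sayed and Rupp \cite{rupp}. Our contribution is to arrange these ideas so that the theorem reduces to a single chain of four inequalities.

Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:analysis} contains the theorem, its proof and a lemma on its sharpness. Two examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

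\section{Problem Description}\label{sec:problem}
Let $\{y_t\}_{t\ge1}$ be the desired signal, and let $\{\hat y_{1,t}\}_{t\ge1}$ and $\{\hat y_{2,t}\}_{t\ge1}$ be the outputs of two experts. All three are arbitrary sequences in $[-Y,Y]$, where $0<Y<\infty$. At time $t$, the mixture outputs
\[
\hat y_t=\lambda_t\hat y_{1,t}+(1-\lambda_t)\hat y_{2,t},\qquad
\lambda_t=\frac{1}{1+e^{-\rho_t}}.
\]
With $e_t\defi y_t-\hat y_t$ and $d_t\defi\hat y_{1,t}-\hat y_{2,t}$, it then performs the update
\begin{equation}
\rho_{t+1}=\rho_t+\mu\lambda_t(1-\lambda_t)e_td_t, \label{eq:update}
\end{equation}
where $\mu>0$ is the learning rate. The usual initial weight is $\lambda_1=1/2$, but we allow others.

The competitors are the fixed mixtures $\hat y_{\beta,t}\defi\beta\hat y_{1,t}+(1-\beta)\hat y_{2,t}$, $\beta\in[0,1]$, with errors $e_{\beta,t}\defi y_t-\hat y_{\beta,t}$. The accumulated losses are
\[
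L_n(\hat y,y)\defi\sum_{t=1}^n e_t^2,\qquad
L_n(\hat y_\beta,y)\defi\sum_{t=1}^n e_{\beta,t}^2 .
\]
Directly from these definitions,
\begin{equation}
(\lambda_t-\beta)d_t=e_{\beta,t}-e_t,\qquad |d_t|\le 2Y. \label{eq:facts}
\end{equation}

\section{A Deterministic Analysis}\label{sec:analysis}
We first state and prove the theorem of \cite{source}, with its additive term written out. A lemma, which the proof does not use, then shows that this term has the right order.

\medskip\noindent
{\bf Theorem:} Let $\epsilon>0$ and $0<\lp<1/2$, and set
\[
z\defi\frac{1-4\lp(1-\lp)}{1+4\lp(1-\lp)},\qquad
\mu=\frac{4\epsilon}{2\epsilon+1}\,\frac{2+2z}{Y^2}.
\]
For any $n$, if the weights produced by \eqref{eq:update} satisfy $\lambda_t\in[\lp,1-\lp]$ for $1\le t\le n$, then
\begin{multline}
L_n(\hat y,y)-\frac{2\epsilon+1}{1-z^2}\min_{\beta\in[0,1]}L_n(\hat y_\beta,y)\\
\le\frac{(2\epsilon+1)Y^2}{\epsilon(1-z^2)}\,
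\ln\frac{1}{\min\{\lambda_1,1-\lambda_1\}}. \label{eq:theorem}
\end{multline}

The logarithm equals $\ln2$ when $\lambda_1=1/2$ and never exceeds $\ln(1/\lp)$. The right-hand side is therefore $O(1/\epsilon)$ as $\epsilon\to0$, uniformly in $n$, the sequences and the initial weight. For every $\epsilon>0$, the coefficient of the logarithm is the one produced by the proof in \cite{source}, namely $1/a$ in the notation used there. Since any time can be taken as the first, \eqref{eq:theorem} also applies to any window on which the weights stay in range, which is the tracking statement of \cite{source}.

\medskip\noindent
{\bf Proof:} Put $K\defi(2\epsilon+1)Y^2/\epsilon$, so that $\mu=8(1+z)/K$ and \eqref{eq:update} reads
\begin{equation}
\rho_{t+1}-\rho_t=\frac{2g_td_t}{K},\quad
g_t\defi4(1+z)\lambda_t(1-\lambda_t)e_t. \label{eq:g}
\end{equation}
Since $\frac{1-z}{1+z}=4\lp(1-\lp)\le4\lambda_t(1-\lambda_t)\le1$, the factor multiplying $e_t$ lies in $[1-z,1+z]$. Hence $|g_t-e_t|\le z|e_t|$.

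Fix $\beta\in[0,1]$ and let $\Phi(\rho)\defi\ln(1+e^\rho)-\beta\rho$. Then $\Phi'(\rho_t)=\lambda_t-\beta$, and $\Phi''(\rho)=e^\rho/(1+e^\rho)^2\le1/4$ for all $\rho$. Taylor's theorem, followed by \eqref{eq:facts}, gives
\begin{align}
&K\left[\Phi(\rho_{t+1})-\Phi(\rho_t)\right]\nonumber\\
&\qquad\le 2g_t(\lambda_t-\beta)d_t+\frac{g_t^2d_t^2}{2K}\nonumber\\
&\qquad\le 2g_t(e_{\beta,t}-e_t)+\frac{2\epsilon}{2\epsilon+1}\,g_t^2\nonumber\\
&\qquad\le (2\epsilon+1)e_{\beta,t}^2+(g_t-e_t)^2-e_t^2\label{eq:key}\\
&\qquad\le (2\epsilon+1)e_{\beta,t}^2-(1-z^2)e_t^2,\nonumber
\end{align}
where \eqref{eq:key} uses $2g_te_{\beta,t}\le(2\epsilon+1)e_{\beta,t}^2+g_t^2/(2\epsilon+1)$. Summing over $t$, we obtain
\begin{multline*}
(1-z^2)L_n(\hat y,y)-(2\epsilon+1)L_n(\hat y_\beta,y)\\
\le K\left[\Phi(\rho_1)-\Phi(\rho_{n+1})\right].
\end{multline*}
Finally, $\Phi(\rho_t)=-\beta\ln\lambda_t-(1-\beta)\ln(1-\lambda_t)$, so $\Phi(\rho_{n+1})\ge0$ and $\Phi(\rho_1)$ is at most the logarithm in \eqref{eq:theorem}. Dividing by $1-z^2$ and taking the best $\beta$ completes the proof. $\Box$

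\medskip
The argument is short because the two coefficients of $g_t^2$, namely $2\epsilon/(2\epsilon+1)$ and $1/(2\epsilon+1)$, add up to one. They form the square $(g_t-e_t)^2$, which is free of $\epsilon$. In fact, \eqref{eq:key} holds for \emph{any} sequence $g_t$ driving the recursion $\rho_{t+1}=\rho_t+2g_td_t/K$. For $\lambda_1=1/2$, it sums to
\[
L_n(\hat y,y)\le(2\epsilon+1)L_n(\hat y_\beta,y)+K\ln2+\sum_{t=1}^n(g_t-e_t)^2 .
\]
The choice $g_t=e_t$ recovers the exponentiated gradient bound of \cite{KiWa} for two inputs. For the sigmoid mixture, the last sum is at most $z^2L_n(\hat y,y)$, and this is the only source of the factor $1/(1-z^2)$.

For comparison, the proof in \cite{early,source} has five stages: (i) it converts \eqref{eq:update} into a multiplicative update; (ii) it bounds the normalizing factor by two quoted inequalities; (iii) it postulates a progress inequality with unknown coefficients $a,b$ and maximizes over the competitor's output; (iv) it locates both roots of a quadratic in $\lambda_t(1-\lambda_t)$; and (v) it solves the resulting constraints for $a$, $b$ and $\mu$. Above, (ii) is replaced by $\Phi''\le1/4$ and (iii) by one square. Stage (i) is not needed, and all that remains of (iv) and (v) is the observation $|g_t-e_t|\le z|e_t|$.

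The next lemma shows that no analysis of \eqref{eq:update} can improve the dependence of the additive term on $\epsilon$ and $Y$.

\medskip\noindent
{\bf Lemma:} Let $\lambda_1=1/2$. For all $\epsilon$, $\lp$ and $Y$, there are sequences and an $n$ satisfying the hypotheses of the theorem for which the left-hand side of \eqref{eq:theorem} is at least
\[
\frac1\mu\ln\frac{1-\lp}{\lp}
=\frac{(2\epsilon+1)Y^2}{8\epsilon(1+z)}\ln\frac{1-\lp}{\lp}.
\]

\noindent
{\bf Proof:} Take $y_t=\hat y_{1,t}=Y$ and $\hat y_{2,t}=-Y$, so that $\beta=1$ has zero loss. Here $e_t=(1-\lambda_t)d_t$ with $d_t=2Y$, and \eqref{eq:update} becomes $\rho_{t+1}-\rho_t=\mu\lambda_te_t^2$. This increment is at least $2\mu(Y\lp)^2$ while $\lambda_t\in[1/2,1-\lp]$, so there is a first $n\ge1$ with $\lambda_{n+1}>1-\lp$. The hypotheses hold for this $n$, and
\[
\ln\frac{1-\lp}{\lp}<\rho_{n+1}=\mu\sum_{t=1}^n\lambda_te_t^2\le\mu L_n(\hat y,y).\quad\Box
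\]

\section{Examples}\label{sec:examples}
In the first example, we evaluate both bounds for the parameters $Y=0.5$, $\lp=0.08$, $\mu=0.08$ and $\lambda_1=1/2$ used in the simulations of \cite{source}. Here $z\approx0.545$. The right-hand side of \eqref{eq:theorem} equals $8\ln2/(\mu(1-z))\approx152$, and the lower bound of the lemma is $\ln(11.5)/\mu\approx30.5$. The additive term is thus within a factor of about five of the best possible one.

In the second example, we examine the condition $\lambda_t\in[\lp,1-\lp]$. As in the theorem of \cite{source}, it is a hypothesis on the trajectory of \eqref{eq:update}. Suppose instead that it is enforced by clipping $\rho_{t+1}$ to $[-r,r]$, where $r\defi\ln((1-\lp)/\lp)$. The sequences in the lemma then give $L_n(\hat y,y)\ge4n(Y\lp)^2$ for every $n$, while $\beta=1$ has zero loss. So \eqref{eq:theorem} cannot hold for the clipped algorithm against all $\beta\in[0,1]$. It does hold against $\beta\in[\lp,1-\lp]$. For such $\beta$, we have $\Phi'\ge0$ on $[r,\infty)$ and $\Phi'\le0$ on $(-\infty,-r]$. Clipping therefore never increases $\Phi$, and the same proof applies.

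\section{Conclusion}\label{sec:conclusion}
We proved the deterministic loss bound of Donmez, Tunc and Kozat for every $\epsilon>0$, with their learning rate and constants, from one Taylor estimate and one completed square. The varying gain of the sigmoid acts as a relative perturbation of the error of size at most $z$, which explains the factor $1/(1-z^2)$. A constant signal shows that the order of the additive term is optimal for this algorithm.

\end{document}
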